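# The Exact Step Size Threshold of an Inertial Proximal-Gradient Penalization Scheme with Slowly Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial proximal-gradient penalization scheme of Boţ, Csetnek and Nimana for minimizing a composite convex function over the minimizers of a convex function with $L_g$-Lipschitz gradient. Their convergence theorem requires $L_g\lambda_n\beta_n<2(1-\alpha)$, where $\lambda_n$, $\beta_n$ and $\alpha$ are the step size, the penalization parameter and the inertial parameter. For slowly varying parameters that satisfy a summability condition of Attouch–Czarnecki type, we characterize, for every $\alpha\in[0,1)$, the best bound $\Gamma(\alpha)$ valid in all Hilbert spaces. If $\limsup L_g\lambda_n\beta_n<\Gamma(\alpha)$, the iterates converge weakly to a solution and the objective values converge to the optimal value. Above $\Gamma(\alpha)$, both conclusions can fail. We compute $\Gamma(\alpha)$ in closed form for $\alpha\le(\sqrt3-1)/2$ and along a sequence tending to $1$, and within a factor $25/24$ elsewhere. In particular, $\Gamma(\alpha)\sim8(1-\alpha)$ as $\alpha\to1$.

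**Keywords** Bilevel optimization · Inertial algorithm · Penalization · Step size threshold · Zames–Falb multiplier

**Mathematics Subject Classification** 47H05 · 65K05 · 90C25

## 1 Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The functions $h,g:\mathcal H\to\mathbb R$ are convex, their gradients are Lipschitz continuous with constants $L_h,L_g>0$, and $\min g=0$. We are concerned with the problem

$$\min_{x\in\arg\min g} f(x)+h(x),\tag{1}$$

whose solution set $\mathcal S$ is supposed to be nonempty and whose optimal value $\vartheta$ is supposed to be finite.

Following Attouch and Czarnecki [3], one can approach (1) by taking single descent steps on $f+h+\beta_ng$ while $\beta_n$ increases; see [4, 8, 15, 19]. Boţ, Csetnek and Nimana [7] added an inertial term and obtained the following method.

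**Algorithm 1** *Initialization:* Fix $\alpha\in[0,1)$, positive sequences $\{\lambda_n\}_{n=1}^\infty$ and $\{\beta_n\}_{n=1}^\infty$, and $x_0,x_1\in\mathcal H$.

*Iterative step:* For $n\ge1$, put
$$x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla h(x_n)-\lambda_n\beta_n\nabla g(x_n)\big).$$

By [7, Theorem 1], the iterates converge weakly to a point of $\mathcal S$ and $(f+h)(x_n)\to\vartheta$. That theorem assumes a subdifferential sum formula, a lower bound for $f+h$, $\{\lambda_n\}\in\ell^2\setminus\ell^1$, $\inf\lambda_n\beta_n>0$, upper bounds on the increments of $\beta_n$ and $\alpha/\lambda_n$, and the Attouch–Czarnecki condition

$$\sum_{n=1}^\infty\lambda_n\beta_n\Big[g^*\Big(\frac p{\beta_n}\Big)-\sigma_{\arg\min g}\Big(\frac p{\beta_n}\Big)\Big]<+\infty\quad\forall p\in\operatorname{ran}N_{\arg\min g}.\tag{2}$$

Its step size conditions force

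$$L_g\lambda_n\beta_n<2(1-\alpha)\quad\forall n\ge1,\qquad\sup_nL_g\lambda_n\beta_n<2.\tag{3}$$

For $\alpha=0$, polynomial parameters and constant $\lambda_n\beta_n<2/L_g$, Boţ, Chenchene, Csetnek and Hulett [6] later obtained last-iterate rates. They also proved faster rates for a different method, of Nesterov type, which we do not consider here.

We determine how far (3) can be relaxed for slowly varying parameters. We define a number $\Gamma(\alpha)$ through quadratic inequalities that do not involve $f$, $g$ or $h$. Theorem 1 gives convergence when $\limsup L_g\lambda_n\beta_n<\Gamma(\alpha)$, under two-sided increment bounds and a weaker form of (2). Theorem 2 shows that no larger bound is valid in all Hilbert spaces. Theorem 3 evaluates or estimates $\Gamma$. For instance, $\Gamma(0.3)=2.6$ and $\Gamma(0.9)>0.73$, whereas (3) allows $1.4$ and $0.2$. We do not need the sum formula, the lower bounds on $f+h$ and $\lambda_n\beta_n$, or square summability. The two-sidedness of the increment bounds is our only additional hypothesis; see Remarks 1 and 2.

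Our tools come from the study of single-level methods with constant parameters. There, the bound $2(1-\alpha)$ is classical [9, 16], and larger regions were found numerically in [20], also with a proximal term. Combining convexity inequalities over several time lags is the multiplier method of O'Shea, Zames and Falb [21], brought into optimization in [13]. Separation arguments proving the exactness of such tests appear in [12, 17]. The planar cycles in Theorem 3 are those of Goujaud, Taylor and Dieuleveut [10], who observed numerically in [11] that the envelope of the cycle regions bounds a Lyapunov region. Pasechnyuk-Vilensky and Takáč [17, 18] obtained exact results for the heavy-ball method on smooth strongly convex functions. The constant $(\sqrt{13}-3)/2$ in our proof of Theorem 3 already occurs in [18].

These results do not apply to Algorithm 1, whose objective is nonsmooth, need not be strongly convex, and changes at every step. Lemmas 3–5 deal with the changing objective, Lemma 7 with the lack of strong convexity, and Lemma 8 with the proximal term.

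The notation is that of [5]. In particular, $g^*$ is the Fenchel conjugate, and $\delta_M$, $\sigma_M$ and $N_M$ are the indicator function, support function and normal cone of a set $M$. A convex function $\phi$ with $L$-Lipschitz gradient satisfies (see [5, Theorem 18.15])

$$\frac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac L2\|y-x\|^2,\tag{4}$$

and consequently

$$\phi(x')-\phi(y)\le\langle\nabla\phi(x),x'-y\rangle+\frac L2\|x'-x\|^2\quad\forall x,x',y\in\mathcal H.\tag{5}$$

## 2 Technical Lemmas

We first define the threshold. Let $T$ be the shift $(Tv)_n=v_{n-1}$ on square summable sequences indexed by $\mathbb Z$. For $k\ge1$, put
$$X_k:=I+T+\dots+T^{k-1},\qquad X_{-k}:=-T^{-k}X_k.$$
If $v_n=x_n-x_{n-1}$, then $(X_kv)_n=x_n-x_{n-k}$ for every $k\ne0$. For square summable $v,u$, $\gamma>0$ and $k\neq0$, set
$$A_k^\gamma(v,u):=\langle u,X_kv\rangle-\frac1{2\gamma}\|u-T^ku\|^2,\qquad B_k(v,u):=\langle\alpha Tv-v-Tu,X_kv\rangle.$$

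**Definition 1** A number $\gamma>0$ is *admissible* if there are $m\ge1$ and $a_k,b_k\ge0$ such that

$$\sum_{0<|k|\le m}\big(a_kA_k^\gamma(v,u)+b_kB_k(v,u)\big)\le-\|v\|^2\quad\forall v,u\in\ell^2(\mathbb Z;\mathbb R).\tag{6}$$

We denote by $\Gamma(\alpha)$ the supremum of the admissible numbers.

By expansion in an orthonormal basis, (6) extends to sequences with values in any real Hilbert space. After a Fourier transform, it is a $2\times2$ linear matrix inequality on the unit circle. Theorem 3 will show that $0<\Gamma(\alpha)<+\infty$.

We write
$$\Phi:=f+h-\vartheta,\qquad\Omega_n:=\Phi+\beta_ng,\qquad\gamma_n:=\lambda_n\beta_n,\qquad\varrho(\beta):=-\inf_{\mathcal H}(\Phi+\beta g).$$
The function $\varrho$ is nonincreasing, with values in $[0,+\infty]$. Distinguishing the two signs of $\Phi$ gives

$$|\Phi|+\beta_ng\le3\Omega_n+4\varrho(\beta_n/2),\qquad|\Phi|+\beta_ng\le7\Omega_n+8\varrho(3\beta_n/4).\tag{7}$$

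**Assumption 1**

(I) $\limsup_{n\to\infty}L_g\lambda_n\beta_n<\Gamma(\alpha)$.

(II) $\lambda_n\to0$, $\inf_n\beta_n>0$, and there is $M>0$ such that
$$\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|\le M,\qquad|\beta_{n+1}-\beta_n|\le M\lambda_n\beta_n\quad\forall n\ge1.$$

(III) $\sum_{n=1}^\infty\lambda_n\varrho(\beta_n/2)<+\infty$.

*Remark 1* Conditions of the form (III) go back to [2, 8]. Under the sum formula assumed in [7], there are $z\in\mathcal S$ and $p\in N_{\arg\min g}(z)$ with $\Phi\ge-\langle p,\cdot-z\rangle$. Then
$$\varrho(\beta/2)\le\frac\beta2\big[g^*(2p/\beta)-\sigma_{\arg\min g}(2p/\beta)\big],$$
so (2) implies (III). By Theorem 3, $\Gamma(0)=2$ and $\Gamma(\alpha)>2(1-\alpha)$ for $\alpha>0$, so (3) implies (I).

Condition (II) bounds the increments from both sides, while [7] bounds them only from above. It follows from the hypotheses of [7] when $\beta_n$ is nondecreasing and $\lambda_n\beta_n$ is constant, as in the parameter family of [7, Remark 2].

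Fix $z\in\mathcal S$. For $n\ge1$, put
$$v_n:=x_n-x_{n-1},\qquad u_n:=\gamma_n\nabla g(x_n),\qquad s_{n+1}:=\alpha v_n-v_{n+1}-u_n,$$
$$\kappa_n:=\tfrac12(\lambda_nL_h+\gamma_nL_g),\qquad r_n:=\lambda_n|\Phi(x_{n+1})|+\gamma_ng(x_{n+1}),$$
and let $\varphi_n:=\frac12\|x_n-z\|^2$ for $n\ge0$. The first three lemmas do not use Assumption 1, because we shall also apply them to modified parameters.

**Lemma 1** *For all $n\ge1$ and $y\in\operatorname{dom}f$,*

$$\lambda_n\big(\Phi(x_{n+1})-\Phi(y)\big)\le\langle s_{n+1},x_{n+1}-y\rangle+\frac{\lambda_nL_h}2\|v_{n+1}\|^2,\tag{8}$$

$$\lambda_n\big(\Omega_n(x_{n+1})-\Omega_n(y)\big)\le\langle\alpha v_n-v_{n+1},x_{n+1}-y\rangle+\kappa_n\|v_{n+1}\|^2,\tag{9}$$

$$\varphi_{n+1}-\varphi_n-\alpha(\varphi_n-\varphi_{n-1})+\frac{r_n}3\le\|v_n\|^2+\kappa_n\|v_{n+1}\|^2+\frac43\lambda_n\varrho(\beta_n/2).\tag{10}$$

*Proof* We have $s_{n+1}-\lambda_n\nabla h(x_n)\in\lambda_n\partial f(x_{n+1})$. Together with (5) for $h$, this gives (8). Adding (5) for $\gamma_ng$ gives (9). Moreover,
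$$\langle v_{n+1},x_{n+1}-z\rangle=\varphi_{n+1}-\varphi_n+\tfrac12\|v_{n+1}\|^2,$$
$$\langle v_n,x_{n+1}-z\rangle\le\varphi_n-\varphi_{n-1}+\|v_n\|^2+\tfrac12\|v_{n+1}\|^2.$$
Since $\Omega_n(z)=0$, inequality (10) follows from (9) with $y=z$ and from (7). $\square$

Fix an admissible $\gamma$ and coefficients as in (6). In this section, $C$, $C_1$ and $C_2$ denote constants that depend only on these data and on $\alpha$ and $L_h$. The value of $C$ may change between lines. Let $\bar\lambda:=1/\big(L_h(1+\sum_kb_k)\big)$ and
$$\eta_n:=\Big|\log\frac{\lambda_{n+1}}{\lambda_n}\Big|+\Big|\log\frac{\beta_{n+1}}{\beta_n}\Big|,\qquad R_n:=\|v_n\|^2+\lambda_n|\Phi(x_n)|+\gamma_ng(x_n).$$
Note that $R_n$ is finite for $n\ge2$. For some $n_0\ge2$, we shall require

$$\lambda_n\le\bar\lambda,\qquad L_g\gamma_n\le\gamma,\qquad\eta_n\le1\qquad\forall n\ge n_0.\tag{11}$$

**Lemma 2** *If (11) holds, then*
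$$\sum_{n\ge n_0}R_n\le C_1\Big(\varphi_{n_0}+R_{n_0}+\sum_{n\ge n_0}\|v_n\|^2+\sum_{n\ge n_0}\lambda_n\varrho(\beta_n/2)\Big).$$

*Proof* Young's inequality gives $\varphi_{N+1}-\alpha\varphi_N\ge-\frac\alpha{2(1-\alpha)}\|v_{N+1}\|^2$. Summing (10) and using only that $\kappa_n$ is bounded, we obtain

$$\sum_{n=n_0}^Nr_n\le C\Big(\varphi_{n_0}+\sum_{n=n_0}^{N+1}\|v_n\|^2+\sum_{n=n_0}^N\lambda_n\varrho(\beta_n/2)\Big).\tag{12}$$

Since $\eta_n\le1$, we have $R_{n+1}\le\|v_{n+1}\|^2+3r_n$, and the claim follows. $\square$

The next lemma gives an estimate in the opposite direction.

**Lemma 3** *Suppose that (11) holds and $\sum_{n\ge n_0}R_n<+\infty$. Let $\{w_n\}$ be positive and bounded, and let $\varepsilon_n\in(0,1]$ satisfy*

$$\eta_n+\Big|\log\frac{w_{n+1}}{w_n}\Big|\le\varepsilon_n,\qquad\frac12\le\frac{\varepsilon_{n+1}}{\varepsilon_n}\le2\qquad\forall n\ge n_0.\tag{13}$$

*Then*
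$$\sum_{n\ge n_0}w_n\|v_n\|^2\le C_2\Big(\sum_{n=n_0}^{n_0+2m}w_nR_n+\sum_{n\ge n_0}\varepsilon_nw_nR_n\Big).$$

*Proof* Denote the two sums on the right by $J_0$ and $J_1$. By (4), $\|\nabla g\|^2\le2L_gg$, so $\|u_n\|^2\le2\gamma R_n$ for $n\ge n_0$. Put $\hat v_n:=\sqrt{w_n}\,v_n$ and $\hat u_n:=\sqrt{w_n}\,u_n$ for $n\ge n_0$, and extend both sequences by zero. They are square summable, so (6) applies to them.

Let $A_{k,n}$ and $B_{k,n}$ be the $n$th terms of the series defining $A_k^\gamma(\hat v,\hat u)$ and $B_k(\hat v,\hat u)$. They are fixed quadratic forms in the vectors $\hat v_j,\hat u_j$ with $|j-n|\le m$. The terms with $n<n_0+m$ therefore contribute at most $CJ_0$ in absolute value.

Let $n\ge n_0+m$ and $E_n:=\varepsilon_nw_n\sum_{|j-n|\le m}R_j$. By (13), the logarithms of $w_j/w_n$, $\lambda_j/\lambda_n$ and $\gamma_j/\gamma_n$ are at most $C\varepsilon_n$ in absolute value for $|j-n|\le m$. Replacing $\hat v_j$ by $\sqrt{w_n}\,v_j$ and $\hat u_j$ by $\sqrt{w_n}\,\gamma_n\nabla g(x_j)$ thus changes $A_{k,n}$ by at most $CE_n$. Using (4) and $\gamma_n/\gamma\le1/L_g$, we get
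$$\begin{aligned}
A_{k,n}&\ge w_n\gamma_n\Big[\langle\nabla g(x_n),x_n-x_{n-k}\rangle-\frac{\gamma_n}{2\gamma}\|\nabla g(x_n)-\nabla g(x_{n-k})\|^2\Big]-CE_n\\
&\ge w_n\gamma_n\big(g(x_n)-g(x_{n-k})\big)-CE_n\\
&\ge w_n\gamma_ng(x_n)-w_{n-k}\gamma_{n-k}g(x_{n-k})-CE_n.
\end{aligned}$$
In $B_{k,n}$ we replace each $\sqrt{w_j}$ by $\sqrt{w_n}$ and use (8) at the index $n-1$:
$$\begin{aligned}
B_{k,n}&\ge w_n\langle s_n,x_n-x_{n-k}\rangle-CE_n\\
&\ge w_n\lambda_n\Phi(x_n)-w_{n-k}\lambda_{n-k}\Phi(x_{n-k})-\frac{\bar\lambda L_h}2w_n\|v_n\|^2-CE_n.
\end{aligned}$$

Now sum over $n\ge n_0+m$. The series of function values converge absolutely and telescope, leaving terms bounded by $CJ_0$. Also $\sum_nE_n\le CJ_1$ by (13). Since $\bar\lambda L_h\sum_kb_k\le1$, inequality (6) yields
$$-\|\hat v\|^2\ge-\tfrac12\|\hat v\|^2-C(J_0+J_1).\qquad\square$$

Lemma 3 presupposes the summability that we want to prove. To obtain it, we continue a finite part of the run with geometrically decreasing step sizes. This device takes the place of the homotopy argument used with integral quadratic constraints [14].

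**Lemma 4** *Under Assumption 1, $\sum_{n\ge2}R_n<+\infty$.*

*Proof* Choose an admissible $\gamma>\limsup L_g\gamma_n$, and then $\varepsilon\in(0,1]$ with $C_1C_2\varepsilon\le\frac12$ and $\alpha e^\varepsilon\le1$. By (II), $\eta_n=O(\lambda_n)$. Hence there is $n_0$ such that (11) holds and $\eta_n\le\varepsilon$ for $n\ge n_0$.

Fix $N\ge n_0+2m$. Keep the starting points and the parameters up to the index $N$, and set
$$\lambda_n':=e^{-\varepsilon(n-N)}\lambda_N,\qquad\beta_n':=\beta_N\qquad\forall n\ge N.$$
Primes refer to the resulting run. It satisfies (11), $\eta_n'\le\varepsilon$ for $n\ge n_0$, and $R_n'=R_n$ for $n\le N$. Furthermore,
$$\sum_n\lambda_n'\varrho(\beta_n'/2)\le D:=\frac1{1-e^{-\varepsilon}}\sum_n\lambda_n\varrho(\beta_n/2)<+\infty.$$

For $n\ge N$, let $V_n:=\Omega_N(x_n')+\frac\alpha{2\lambda_n'}\|v_n'\|^2$. Inequality (9) with $y=x_n'$ and the bound $\alpha e^\varepsilon\le1$ give
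$$V_{n+1}-V_n\le-\frac1{\lambda_n'}\Big(\frac{1-\alpha}2-\kappa_n'\Big)\|v_{n+1}'\|^2.$$
Since $\kappa_n'\to0$ and $V_n\ge-\varrho(\beta_N/2)>-\infty$, we obtain $\sum\|v_n'\|^2<+\infty$. By Lemma 2, $\sum_{n\ge n_0}R_n'<+\infty$.

Lemma 3 now applies to the modified run with $w_n\equiv1$ and $\varepsilon_n\equiv\varepsilon$. Combined with Lemma 2, it gives
$$\sum_{n\ge n_0}R_n'\le C_1\Big(\varphi_{n_0}+R_{n_0}+D+C_2\sum_{n=n_0}^{n_0+2m}R_n\Big)+\frac12\sum_{n\ge n_0}R_n'.$$
Thus $\sum_{n=n_0}^NR_n$ is bounded independently of $N$. $\square$

**Lemma 5** *Let Assumption 1 hold. Let $\tau_n>0$ satisfy $\tau_n\to+\infty$, $\sup_n|\tau_{n+1}-\tau_n|<+\infty$ and $\sup_n\tau_n\eta_n<+\infty$. Then $\sum_n\tau_n\|v_n\|^2<+\infty$ and $\tau_nR_n\to0$.*

*Proof* Take $\gamma$ as in the preceding proof. There are $M_1>0$ and $n_0$ such that (11) holds and
$$\eta_n+\Big|\log\frac{\tau_{n+1}}{\tau_n}\Big|\le\varepsilon_n:=\frac{M_1}{\tau_n}\le\frac12\quad\forall n\ge n_0.$$
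For every $\bar w>0$, the weights $w_n:=\min\{\tau_n,\bar w\}$ satisfy (13) and $\varepsilon_nw_n\le M_1$. Applying Lemmas 3 and 4 and letting $\bar w\to+\infty$, we obtain $\sum\tau_n\|v_n\|^2<+\infty$.

Let $e_n:=\tau_n\lambda_n\Omega_n(x_n)$. For $n\ge n_0$,
$$|e_{n+1}-\tau_n\lambda_n\Omega_n(x_{n+1})|\le2\varepsilon_n\tau_{n+1}R_{n+1}\le4M_1R_{n+1}.$$
Hence (9) with $y=x_n$ gives
$$e_{n+1}-e_n\le4M_1R_{n+1}+\tau_n\big(\|v_n\|^2+\kappa_n\|v_{n+1}\|^2\big).$$
The right-hand side is summable, so $e_n$ has a limit in $[-\infty,+\infty)$. Since $|e_n|\le\tau_nR_n$, $\tau_n=O(n)$ and $\sum R_n<+\infty$, this limit is $0$.

Choose $\delta>0$ with $\delta\sup_n|\tau_{n+1}-\tau_n|\le\frac12$ and $2M_1\delta\le\log\frac32$. For $n_0\le n\le j\le n+\delta\tau_n$, we have $\tau_j\ge\tau_n/2$, and therefore $\sum_{i=n}^{j-1}\eta_i\le\log\frac32$. Thus $\lambda_j\ge\frac23\lambda_n$ and $\beta_j\le\frac32\beta_n$ for these $j$, which implies
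$$\tfrac23\delta\,\tau_n\lambda_n\varrho(3\beta_n/4)\le\sum_{j\ge n}\lambda_j\varrho(\beta_j/2)\to0.$$
By the second inequality in (7),
$$\tau_nR_n\le\tau_n\|v_n\|^2+7e_n+8\tau_n\lambda_n\varrho(3\beta_n/4)\to0.\qquad\square$$

## 3 Convergence of the Iterates and of the Function Values

We use Opial's lemma in the following form [5, Lemma 2.39].

**Lemma 6** *Let $\mathcal S\subseteq\mathcal H$ be nonempty. If $\|x_n-z\|$ converges for each $z\in\mathcal S$ and all weak sequential cluster points of $\{x_n\}$ belong to $\mathcal S$, then $\{x_n\}$ converges weakly to an element of $\mathcal S$.*

**Theorem 1** *Let Assumption 1 hold and let $\{x_n\}$ be generated by Algorithm 1. Then:*

*(i) $\{x_n\}$ converges weakly to a solution of (1).*

*(ii) $f(x_n)+h(x_n)\to\vartheta$ and $\beta_ng(x_n)\to0$.*

*(iii) If, in addition, $\lambda_{n+1}/\lambda_n=1+O(1/n)$ and $\beta_{n+1}/\beta_n=1+O(1/n)$, then*
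$$|f(x_n)+h(x_n)-\vartheta|=o\Big(\frac1{n\lambda_n}\Big),\qquad g(x_n)=o\Big(\frac1{n\lambda_n\beta_n}\Big),\qquad\sum_nn\|x_n-x_{n-1}\|^2<+\infty.$$

*Proof* Statements (ii) and (iii) follow from Lemma 5 with $\tau_n=1/\lambda_n$ and $\tau_n=n$, respectively.

For (i), we argue as in [1]. Let $z\in\mathcal S$. By (10) and Lemma 4,
$$[\varphi_{n+1}-\varphi_n]_+\le\alpha[\varphi_n-\varphi_{n-1}]_++\nu_n$$
for a summable sequence $\nu_n\ge0$. Hence $\sum[\varphi_n-\varphi_{n-1}]_+<+\infty$, and $\|x_n-z\|$ converges. By (ii), $\inf\beta_n>0$ and weak lower semicontinuity, every weak sequential cluster point $\bar x$ satisfies $g(\bar x)=0$ and $\Phi(\bar x)\le0$. Thus $\bar x\in\mathcal S$, and Lemma 6 applies. $\square$

*Remark 2* If $\limsup L_g\gamma_n<2(1-\alpha)$, then (i) and (ii) remain true when (II) is replaced by the one-sided conditions
$$\lambda_n\to0,\quad\sum\lambda_n=+\infty,\quad\beta_n\to+\infty,\quad\frac\alpha{\lambda_{n+1}}-\frac\alpha{\lambda_n}\le M,\quad\beta_{n+1}-\beta_n\le M\gamma_n.$$
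Indeed, (III) and the monotonicity of $\varrho$ give $\varrho(\beta_n/2)\to0$. Hence $V_n:=\Omega_n(x_n)+\frac\alpha{2\lambda_n}\|v_n\|^2$ is bounded below. As in [7], (9) yields
$$V_{n+1}-V_n\le-\frac\delta{\lambda_n}\|v_{n+1}\|^2+Mr_n$$
for some $\delta>0$ and all large $n$. Summing, and using (12) and $\lambda_n\to0$, we find that $\sum\|v_{n+1}\|^2/\lambda_n$ and $\sum r_n$ are finite. So $V_n$ and $\Omega_n(x_n)$ converge to the same limit. This limit is $0$, because $|\Omega_{n+1}(x_{n+1})|\le2r_n/\lambda_n$ for large $n$ and $\sum\lambda_n=+\infty$. Now (7) gives (ii), and (i) follows as before.

Thus the only case of [7, Theorem 1] that we do not recover is the one in which (II) fails and, at the same time, $\limsup L_g\gamma_n=2(1-\alpha)$.

*Remark 3* Let $0<\gamma<\Gamma(\alpha)$, $0<q\le1$, $\beta_n=n^q$ and $\lambda_n=\gamma/(L_gn^q)$. Then (I), (II) and the hypothesis of (iii) hold. Under (III), the outer and inner errors are $o(n^{q-1})$ and $o(1/n)$. These are the rates obtained for $\alpha=0$ in [6, Theorem 2.3].

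If the sum formula holds and $g\ge\frac\mu2\operatorname{dist}^2(\cdot,\arg\min g)$ with $\mu>0$, then $\varrho(\beta)=O(1/\beta)$, so (III) holds for $q>\frac12$. For $f(x)=-\sqrt x$ on $[0,+\infty)$, $h=0$ and $g(x)=x^2/2$, the sum formula fails and $f$ is unbounded below. Nevertheless $\varrho(\beta)=O(\beta^{-1/3})$, so (III) holds for $q>\frac34$.

## 4 Sharpness and Evaluation of the Threshold

We first turn the failure of (6) into an orbit that moves at constant speed.

**Lemma 7** *Suppose that $\gamma>0$ is not admissible. Then there are a separable real Hilbert space, a unitary operator $U$ on it, and vectors $v_0$ and $u_0\ne0$ with the following property. For $n\in\mathbb Z$, put*
$$v_n:=U^nv_0,\qquad u_n:=U^nu_0,\qquad s_n:=\alpha v_{n-1}-v_n-u_{n-1},$$
*and define $x_n$ by $x_0=0$ and $x_n-x_{n-1}=v_n$. Then $\frac1N\sum_{j=1}^Nu_j\to0$ and*

$$\langle u_n,x_n-x_j\rangle\ge\frac1{2\gamma}\|u_n-u_j\|^2,\qquad\langle s_n,x_n-x_j\rangle\ge0\qquad\forall n,j\in\mathbb Z.\tag{14}$$

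*Proof* *Step 1: separation.* Fix $m\ge1$. Consider the set of all vectors $(A_k^\gamma(v,u),B_k(v,u))_{0<|k|\le m}$, where $v,u\in\ell^2(\mathbb Z;\mathbb R^d)$, $d\ge1$ is arbitrary and $\|v\|=1$. Taking direct sums shows that this set is convex.

Suppose it is disjoint from $(-1/m,+\infty)^{4m}$. Separation then gives $a_k,b_k\ge0$ with total sum $1$ such that $\sum(a_kA_k^\gamma+b_kB_k)\le-1/m$ whenever $\|v\|=1$. By homogeneity, the coefficients $ma_k,mb_k$ satisfy (6), the case $v=0$ being trivial. This is a contradiction. Hence there is a pair $(v^m,u^m)$ with $\|v^m\|=1$ at which all these $4m$ forms exceed $-1/m$.

*Step 2: uniform bounds.* Write $(v,u)=(v^m,u^m)$ and let $1\le k\le m$. Put $y:=X_kv$, $r:=u-T^ku$ and $y':=(I-T)y=(I-T^k)v$. Then $\|y'\|\le2$ and $\langle y',y\rangle=\frac12\|y'\|^2\ge0$. Since $X_{-k}=-T^{-k}X_k$,
$$\begin{aligned}
A_k^\gamma+A_{-k}^\gamma+B_k+B_{-k}&=\langle(I-T)r-(1-\alpha)y'-\alpha(I-T)y',y\rangle-\frac{\|r\|^2}\gamma\\
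&\le2\|r\|+4-\frac{\|r\|^2}\gamma.
\end{aligned}$$
Each of the four terms on the left is at least $-1$. So these terms and $\|r\|$ are bounded in terms of $\gamma$ alone, and

$$\|u^m-T^ku^m\|+|\langle u^m,X_kv^m\rangle|\le C_\gamma\qquad(1\le k\le m).\tag{15}$$

*Step 3: passage to the limit.* Let $d^m:=u^m-Tu^m$. Along a subsequence, $\langle u^m,v^m\rangle$ converges, and so do all inner products among the vectors $T^{-n}v^m$ and $T^{-n}d^m$, $n\in\mathbb Z$. The limiting Gram matrix is positive semidefinite and shift invariant. It is therefore realized by vectors $v_n,d_n$ with dense span in a Hilbert space, and there is a unitary $U$ with $Uv_n=v_{n+1}$ and $Ud_n=d_{n+1}$.

By (15), the sums $\sigma_k:=d_1+\dots+d_k$ are bounded. The bounded vectors $t_N:=-\frac1N\sum_{k=1}^N\sigma_k$ satisfy $(I-U^{-1})t_N=d_0-\sigma_N/N$. A weak cluster point $u_0$ thus solves $u_0-U^{-1}u_0=d_0$. We subtract from $u_0$ its projection onto the fixed space of $U$. This preserves the equation, and the mean ergodic theorem then gives $\frac1N\sum_{j=1}^Nu_j\to0$.

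For every $j\in\mathbb Z$,
$$\langle u^m,T^jv^m\rangle-\langle u^m,T^{j-1}v^m\rangle=\langle d^m,T^jv^m\rangle\to\langle d_0,v_{-j}\rangle=\langle u_0,v_{-j}\rangle-\langle u_0,v_{1-j}\rangle.$$
Hence $\pi_j:=\lim_m\langle u^m,T^jv^m\rangle$ exists, and $\pi_j-\langle u_0,v_{-j}\rangle$ does not depend on $j$. Average this difference over $0\le j<k$ and let $k\to\infty$. The averages of $\pi_j$ tend to $0$ by (15), and those of $\langle u_0,v_{-j}\rangle=\langle u_j,v_0\rangle$ tend to $0$ as well. Thus $\pi_j=\langle u_0,v_{-j}\rangle$. It follows that, for $k\ne0$,
$$A_k^\gamma(v^m,u^m)\to\langle u_0,x_0-x_{-k}\rangle-\frac{\|u_0-u_{-k}\|^2}{2\gamma},\qquad B_k(v^m,u^m)\to\langle s_0,x_0-x_{-k}\rangle.$$
These limits are nonnegative, and applying $U^n$ gives (14). Finally, $\|v_0\|=1$, so $u_0=0$ would imply $\langle s_0,v_0\rangle\le\alpha-1<0$, contrary to (14). $\square$

**Theorem 2** *Let $\alpha\in[0,1)$ and $\gamma>\Gamma(\alpha)$. There are a separable real Hilbert space, closed convex sets $\mathcal C,\mathcal D$ with $\mathcal C\cap\operatorname{int}\mathcal D\ne\emptyset$, and starting points with the following property. For*
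$$f=\delta_{\mathcal C},\qquad h=g=\tfrac12\operatorname{dist}^2(\cdot,\mathcal D),\qquad\lambda_n=\frac\gamma{1+\beta_n}$$
*and any positive $\beta_n$, the iterates of Algorithm 1 do not converge weakly, and $f(x_n)+h(x_n)$ equals a constant larger than $\vartheta=0$.*

For $\beta_n=n$ and $L_g=1$, this example satisfies (II), (III), (2) and the sum formula. Its objective is bounded below, and $L_g\lambda_n\beta_n\to\gamma$. Hence $\Gamma(\alpha)$ cannot be increased in (I).

*Proof* Choose $\Gamma(\alpha)<\gamma'<\gamma''<\gamma$ and apply Lemma 7 to $\gamma'$. We first show that, at the cost of having $\gamma''$ in (14), we may assume that $v_n$ does not converge weakly to $0$.

Suppose that $\delta:=\inf_{k\ge1}\|u_k-u_0\|>0$. Add a real coordinate on which $U$ acts as $-1$, and replace $v_0,u_0$ by $(v_0,\epsilon)$ and $(u_0,(1+\alpha)\epsilon)$. The new coordinate of $s_n$ is zero, and that of $v_n$ is $(-1)^n\epsilon$. Both sides of the first inequality in (14) change by $O(\epsilon^2)$, uniformly in $n$ and $j$. For $n\neq j$ and small $\epsilon>0$, this is absorbed by the margin $\big(\frac1{2\gamma'}-\frac1{2\gamma''}\big)\delta^2$. The averages of $u_j$ still tend to $0$.

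Suppose instead that $\delta=0$. Then $u_{k_i}\to u_0$ for some $k_i\to\infty$, so $d_{k_i}\to d_0$, where $d_n:=u_n-u_{n-1}$. We have $d_0\ne0$, because $u_0\neq0$ and the averages of $u_j$ tend to $0$. By (14),
$$\langle d_{k_i},v_{k_i}\rangle=\langle d_0,v_0\rangle\ge\|d_0\|^2/\gamma'>0.$$
So $v_n$ does not converge weakly to $0$ in this case either.

Now put $y_n:=x_n-u_n/\gamma$ and
$$\mathcal C:=\{x:\langle s_n,x-x_n\rangle\le0\ \ \forall n\in\mathbb Z\},\qquad\mathcal D:=\{x:\langle u_n,x-y_n\rangle\le0\ \ \forall n\in\mathbb Z\}.$$
All $u_n$ have the same norm, so $\langle u_n,u_n-u_j\rangle=\frac12\|u_n-u_j\|^2$. Hence (14) gives $x_j\in\mathcal C$ and $y_j\in\mathcal D$ for all $j$. Consequently,
$$\operatorname{proj}_{\mathcal C}(x_n+s_n)=x_n,\qquad\operatorname{proj}_{\mathcal D}x_n=y_n,\qquad\nabla g(x_n)=u_n/\gamma.$$
The point $z:=\frac1N\sum_{j=1}^Nx_j$ lies in $\mathcal C$ and satisfies, for every $n$,
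$$\langle u_n,y_n-z\rangle\ge\Big(\frac1{\gamma''}-\frac1\gamma\Big)\|u_0\|^2-\frac{\|u_0\|}{\gamma''}\Big\|\frac1N\sum_{j=1}^Nu_j\Big\|.$$
For large $N$, the right-hand side is a positive number independent of $n$, so $z\in\operatorname{int}\mathcal D$.

Finally, $\lambda_n\nabla h(x_n)+\lambda_n\beta_n\nabla g(x_n)=u_n$ and $x_n+\alpha v_n-u_n=x_{n+1}+s_{n+1}$. Thus $\{x_n\}_{n\ge0}$ is generated by Algorithm 1. It does not converge weakly, because its increments do not tend weakly to $0$. Its objective values all equal $\|u_0\|^2/(2\gamma^2)>0$. $\square$

It remains to evaluate $\Gamma$. For $|\zeta|=1$, write $c:=\operatorname{Re}\zeta=(\zeta+\zeta^{-1})/2$. Given $\gamma>0$ and $t\ge0$, put
$$P(c):=(1-c)(1+\alpha^2-2\alpha c)-\gamma(\alpha-c),\qquad W:=1+2t(1+c),$$
$$\Theta:=WP(c)-tP(1)(1+c)(1+2c),$$
$$H:=1-t(\zeta^{-1}+\zeta^{-2}),\qquad\chi:=(1-\zeta^{-1})(1-\alpha\zeta).$$

**Lemma 8** *Let $Z$ be a Laurent polynomial with real coefficients, and write*
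$$\Lambda:=\gamma\zeta H+(1-\zeta)(W\chi+Z)=\sum_j\Lambda_j\zeta^j.$$
*If $b_k:=\Lambda_{k-1}-\Lambda_k\ge0$ for all $k\ne0$ and $|Z|^2\le2W\Theta$ on the unit circle, then $\Gamma(\alpha)\ge\gamma$.*

*Proof* We have $\sum_kb_kX_k=\Lambda(T)$. Use the Fourier transform under which $T$ becomes multiplication by $\zeta$, and keep the letters $v,u$ for the transforms. With $d:=(1-\zeta)u$ and $\Xi:=W\chi+Z$, the form $\gamma A_1^\gamma+\gamma tA_{-2}^\gamma+\sum_kb_kB_k$ is the mean over the circle of
$$\operatorname{Re}(\bar d\,\Xi v)-\frac W2|d|^2-\Big(\gamma\operatorname{Re}[(\zeta-\alpha)H]+\operatorname{Re}(\bar\chi\,\Xi)\Big)|v|^2.$$
Direct calculation gives $P(1)=\gamma(1-\alpha)$ and
$$\tfrac12|\chi|^2=(1-c)(1+\alpha^2-2\alpha c),\qquad\operatorname{Re}[(\zeta-\alpha)H]=W(c-\alpha)-t(1-\alpha)(1+c)(1+2c).$$
Maximizing over $d$ therefore bounds the integrand by $\big(\frac{|Z|^2}{2W}-\Theta\big)|v|^2\le0$. For $0<\gamma'<\gamma$, it follows that
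$$\gamma A_1^{\gamma'}+\gamma tA_{-2}^{\gamma'}+\sum_kb_kB_k\le-\frac12\Big(\frac\gamma{\gamma'}-1\Big)\|u-Tu\|^2.$$
We also have
$$A_1^{\gamma'}+B_1\le\langle u-Tu,v\rangle-(1-\alpha)\|v\|^2\le\frac{\|u-Tu\|^2}{2(1-\alpha)}-\frac{1-\alpha}2\|v\|^2.$$
A positive combination of these two inequalities has the form (6). So every $\gamma'\in(0,\gamma)$ is admissible. $\square$

For the final result, let $c_K:=\cos(2\pi/K)$ and
$$G(c):=\frac{(1-c)(1+\alpha^2-2\alpha c)}{\alpha-c}\quad(c<\alpha),\qquad\Gamma_0(\alpha):=(1-\alpha)\big(\sqrt{1+\alpha}+\sqrt{2\alpha}\big)^2.$$

**Theorem 3** *(i) Let $K\ge2$ be an integer with $c_K<\alpha$, and let $\gamma\ge G(c_K)$. There is a compact convex set $\mathcal D\subset\mathbb R^2$ such that Algorithm 1, with $f=0$, $h=g=\frac12\operatorname{dist}^2(\cdot,\mathcal D)$ and $\lambda_n=\gamma/(1+\beta_n)$, has an orbit of minimal period $K$. In particular, $\Gamma(\alpha)\le G(c_K)$.*

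*(ii) For $0\le\alpha\le(\sqrt3-1)/2$,*
$$\Gamma(\alpha)=\min\Big\{2(1+\alpha),\ \frac{3(1+\alpha+\alpha^2)}{1+2\alpha}\Big\}.$$

*(iii) For $(\sqrt3-1)/2\le\alpha<1$,*
$$\Gamma_0(\alpha)\le\Gamma(\alpha)\le\tfrac{25}{24}\Gamma_0(\alpha).$$
*The first inequality is an equality along a sequence $\alpha_K\uparrow1$. Moreover, $\Gamma(\alpha)/(1-\alpha)\to8$ as $\alpha\uparrow1$.*

*Proof* (i) Following [10], identify $\mathbb R^2$ with $\mathbb C$. Put $\theta:=2\pi/K$, $\omega:=e^{i\theta}$ and
$$\mu:=(1-\omega)(1-\alpha\bar\omega),\qquad x_n:=\omega^n,\qquad u_n:=\mu\omega^n,\qquad y_n:=x_n-u_n/\gamma.$$
Then $x_{n+1}=x_n+\alpha(x_n-x_{n-1})-u_n$. For $0<k<K$,
$$\frac{\langle u_n,y_n-y_{n+k}\rangle}{1-\cos k\theta}=(1+\alpha)(1-c_K)-\frac{|\mu|^2}\gamma+(1-\alpha)\sin\theta\cot\frac{k\theta}2.$$
Since $\sin\theta\cot(k\theta/2)\ge-(1+c_K)$, this is at least $2(\alpha-c_K)(1-G(c_K)/\gamma)\ge0$. For $\mathcal D:=\operatorname{conv}\{y_1,\dots,y_K\}$, we get $\nabla g(x_n)=u_n/\gamma$, so $\{x_n\}$ is an orbit. Taking $\beta_n=n$ in Theorem 1 shows that $\gamma\ge\Gamma(\alpha)$.

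(ii) The two expressions are $G(c_2)$ and $G(c_3)$, so (i) gives the upper bound. For the lower bound, we use Lemma 8 with $Z=0$. The only coefficients $b_k$ that can be nonzero are
$$b_{-2}=t,\qquad b_{-1}=1+(\gamma-1-\alpha)t,\qquad b_1=3+3\alpha-\gamma+(2+2\alpha-\gamma)t,$$
$$b_2=\gamma-1-3\alpha+(1-2\alpha)t,\qquad b_3=\alpha-(1+\alpha)t,\qquad b_4=\alpha t.$$
As $\alpha<\frac12$, they are nonnegative whenever

$$1+3\alpha\le\gamma\le2+2\alpha,\qquad0\le t\le\frac\alpha{1+\alpha}.\tag{16}$$

Write $\xi:=1+2c$, and note that $1-2\alpha-2\alpha^2\ge0$ in the present range.

First let $\alpha\le(\sqrt{13}-3)/2$, that is, $\delta:=1-3\alpha-\alpha^2\ge0$. Take $\gamma=2+2\alpha$ and $t=\alpha/(2-\alpha-2\alpha^2)$. Then (16) holds, and
$$P(c)=(1+c)(\alpha\xi+\delta),\qquad\Theta=(1+c)(\alpha t\xi^2+\delta W)\ge0.$$

Next let $\alpha\ge(\sqrt{13}-3)/2$. Take $\gamma=G(c_3)$, which lies in $[1+3\alpha,2+2\alpha]$, and now put $\delta:=P(-1)$. Then
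$$\delta=\frac{(1+\alpha)(\alpha^2+3\alpha-1)}{1+2\alpha}\ge0,\qquad\alpha-2\delta=\frac{(2+\alpha)(1-2\alpha-2\alpha^2)}{1+2\alpha}\ge0.$$
The number $t:=(\alpha-2\delta)/(5\alpha-\delta)$ lies in $[0,\frac15]$. Since $\alpha>\frac14$, (16) holds. Moreover,
$$P(c)=\xi\big(\alpha(1+c)-\delta\big),\qquad\Theta=\xi^2\big(\alpha t(1+c)+\delta\big)\ge0.$$
In both cases, Lemma 8 gives $\Gamma(\alpha)\ge\gamma$.

(iii) Put $c_*:=\alpha-(1-\alpha)\sqrt{(1+\alpha)/(2\alpha)}$. Expanding in powers of $\alpha-c$ shows that

$$G(c)=\Gamma_0(\alpha)+\frac{2\alpha(c-c_*)^2}{\alpha-c}.\tag{17}$$

For $\gamma=\Gamma_0(\alpha)$, we thus have $P(c)=2\alpha(c-c_*)^2$. Comparing the coefficients of $c$ gives $\gamma=(1+\alpha)^2-4\alpha c_*$. In Lemma 8, take $t=0$ and $Z=2\alpha(c-c_*)$. Then $|Z|^2=2\alpha P(c)\le2W\Theta$, and the nonzero coefficients are
$$b_{-1}=1-\alpha,\qquad b_1=2-\alpha-\alpha^2,\qquad b_2=\alpha(1+\alpha-2c_*).$$
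They are positive, so $\Gamma(\alpha)\ge\Gamma_0(\alpha)$.

As $\alpha$ runs from $(\sqrt3-1)/2$ to $1$, the number $c_*$ increases continuously from $-\frac12$ to $1$. For each $K\ge3$, there is therefore a unique $\alpha_K$ with $c_*=c_K$. By (i) and (17), $\Gamma(\alpha_K)=\Gamma_0(\alpha_K)$.

For the upper bound, note that $1-c_*\ge2(1-\alpha)$ and $\Gamma_0(\alpha)=2\alpha(1-c_*)^2/(1-\alpha)$. If $r:=(1-c_K)/(1-c_*)>\frac12$, then $\alpha-c_K\ge(2r-1)(1-\alpha)>0$. So (i) and (17) give

$$\frac{\Gamma(\alpha)}{\Gamma_0(\alpha)}\le1+\frac{(r-1)^2}{2r-1}.\tag{18}$$

The ratio $(1-c_K)/(1-c_{K+1})$ is at most $\frac32$ for all $K\ge3$. This is checked directly for $K=3,4$, and for $K\ge5$ the ratio is at most $(1+1/K)^2$. Since $r\ge1$ for $K=3$, there is a largest $K$ with $r\ge\frac56$, and for it $r\le\frac54$. On $[\frac56,\frac54]$, the right-hand side of (18) is at most $\frac{25}{24}$.

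Finally, as $\alpha\uparrow1$ we have $c_*\to1$, while $(1-c_K)/(1-c_{K+1})\to1$ as $K\to\infty$. We can therefore choose $K$ so that $r\to1$. By (18), $\Gamma(\alpha)\sim\Gamma_0(\alpha)\sim8(1-\alpha)$. $\square$

## 5 Conclusions

Under conditions (II) and (III) of Assumption 1, $\Gamma(\alpha)$ is the exact step size threshold of Algorithm 1 over all Hilbert spaces, for every $\alpha\in[0,1)$. The same threshold governs weak convergence of the iterates and convergence of the objective values. It exceeds $2(1-\alpha)$ for every $\alpha>0$, by a factor that tends to four as $\alpha\to1$.

Three questions remain open here. For $\alpha>(\sqrt3-1)/2$ outside the sequence $\{\alpha_K\}$, we have no closed formula for $\Gamma(\alpha)$. For these $\alpha$, we also do not know what happens at the threshold itself, or whether the examples just above it can be taken finite-dimensional. Finally, we do not know whether one-sided increment bounds suffice in the whole range (I).
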